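# Boundary tracking for reachable sets of stiff one-sided Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary tracking algorithm of Rieger and Wawryk needs a Lipschitz right-hand side and a connected initial set, and its error bound grows exponentially with the Lipschitz constant. In this paper, we propose a semi-implicit boundary tracking algorithm for inclusions $\dot x\in f(x)+G(x)$ in $\mathbb R^d$ with any compact initial set, where $f$ is continuous and dissipative, and $G$ is bounded, upper semicontinuous and one-sided Lipschitz with convex compact values. If the boundaries of the reachable sets can be covered by $O(\varepsilon^{-s})$ balls of radius $\varepsilon$, it encloses these sets with error $\varepsilon$ in $O(\varepsilon^{-(d+1+s)}\log(1/\varepsilon))$ operations. Here an implicit solve, a linear maximization over $G(x)$ and a table search each count as one operation. The constants involve the one-sided Lipschitz constant and an integrated speed bound, but no Lipschitz constant.

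**Mathematics Subject Classification:** 93B03, 65L04, 34A60, 65Y20.

**Keywords:** Reachable sets; Boundary tracking; Stiff differential inclusions; Semi-implicit Euler scheme; Computational complexity.

## 1 Introduction

To certify that a control system avoids unsafe states, one needs to know which states it can reach. For nonlinear systems, these reachable sets are usually computed by discretizing both time and space, and the main obstacle is the cost of doing so. Stiffness makes this worse. Rapidly decaying modes or dry friction lead to a huge or infinite Lipschitz constant, even when the reachable sets remain small and simple.

Grid methods for reachable sets have developed along two lines.

The first line reduces the cost of the fully discrete Euler scheme [3] for Lipschitz systems. One can evolve only the boundaries of the discrete sets [17], adapt the discretization [18], or do both, as Rieger and Wawryk do in [19]. Their main theorem [19, Theorem 6.7] concerns a bounded $L$-Lipschitz right-hand side with convex values and a path-connected initial set. It states that their algorithm stops and meets any prescribed error tolerance, but it does not bound the cost. The stepsizes are limited to $1/(4L)$, and the error bound contains the factor $e^{LT}$.

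The second line replaces the Lipschitz condition with a one-sided one [9]. For such systems, error estimates of order one half are available for the explicit Euler scheme [2, 8]. Implicit and semi-implicit schemes were analyzed in [4, 16], and a related scheme for maximal monotone operators in [6]. The grid methods in [4, 16] evolve entire sets, and their error estimates involve a modulus of continuity of the right-hand side.

Other approaches exploit additional structure. Examples are higher-order enclosures for smooth systems [21] and narrow band methods with proven complexity for eikonal equations [15].

In this paper, we bring the two lines together. The conclusion of [19] asks for performance bounds and for boundary tracking methods that suit stiff systems, and we provide a new algorithm with both features. It applies to $\dot x\in f(x)+G(x)$, where $f$ is continuous and dissipative, and $G$ is bounded, upper semicontinuous and one-sided Lipschitz with constant $\ell\ge0$ and convex compact values. Let $\Lambda$ be the integral over $[0,T]$ of a common bound for $G$ and for the speed of the solutions. For $0<\varepsilon\le\Lambda$, the algorithm encloses the reachable sets $\mathcal R(T_j)$ at $O(\Lambda/\varepsilon)$ times $T_j$ with error $\varepsilon$ in at most

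$$
C\Big(\frac{\Lambda}{\varepsilon}\Big)^{d}\log\Big(\frac{2\Lambda}{\varepsilon}\Big)\sum_j\mathcal N_\varepsilon(\partial\mathcal R(T_j))\tag{1}
$$

operations, counted as in Section 6.1. Here $\mathcal N_\varepsilon$ is the covering number, and $C$ depends only on $d$ and $\ell T$. This is Theorem 6.4, and it improves on [19, Theorem 6.7] in three ways.

i) It covers all systems from [19], and also discontinuous right-hand sides, unbounded dissipative terms and disconnected initial sets.

ii) No Lipschitz constant or modulus of continuity occurs in (1). In Example 7.1, our bound is independent of $L$, whereas the method from [19] needs at least $e^L/(5L\varepsilon)$ timesteps.

iii) The cost is bounded in terms of the exact boundaries. If their covering numbers are $O(\varepsilon^{1-d})$, then (1) is $O(\varepsilon^{-2d}\log(1/\varepsilon))$. For uniform discretizations and full-dimensional reachable sets and velocity sets, the heuristic cost estimator from [19] has order $\varepsilon^{-(3d-2)}$. Our exponent equals this one for $d=2$ and is smaller for $d\ge3$.

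Sections 2 and 3 contain notation and estimates for the semi-implicit Euler scheme from [16]. These estimates resemble those of Crandall and Liggett [7]. As in the theory of B-convergence [11], they use bounds on the solutions instead of bounds on derivatives of the vector field. The price is that about $\varepsilon^{-2}$ timesteps are needed, which is too many to round to a grid of width $\varepsilon^2$ after each of them.

In Section 4, we therefore evolve unrounded points that carry a direction. They move by extremal aiming [12], are thinned out as in Dudley's approximation of convex bodies [10], and try out new directions at all dyadic scales, which is reminiscent of jump flooding [20]. The central estimate shows that the implicit step can only misalign a direction by contracting distances, and that the contraction pays for the misalignment.

In Section 5, we return to the grid after every block of about $\varepsilon^{-1}$ steps. We store boundary pairs as in [17, 19], and attach foot points to them as in the particle method of Leung and Zhao [13]. To separate interior from exterior, we use connectedness of preimages, an idea from [17]. We bound the cost in Section 6 and discuss three classes of stiff systems in Section 7.

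## 2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm on $\mathbb R^d$. Distances are Euclidean, and $B_r(A):=\{x:\operatorname{dist}(x,A)\le r\}$. The least number of closed balls of radius $\varepsilon$ that cover $A$ is $\mathcal N_\varepsilon(A)$. The nonempty compact convex subsets of $\mathbb R^d$ form the collection $\mathcal{KC}(\mathbb R^d)$, and for a set-valued map $G$ we put $G(A):=\bigcup_{x\in A}G(x)$. We will use the elementary inequality

$$
\Big|\frac{a}{|a|}-\frac{b}{|b|}\Big|\le\frac{2|a-b|}{|b|}\qquad\forall\,a,b\ne0.\tag{2}
$$

For $\rho>0$, let $\Delta_\rho:=\rho\mathbb Z^d$. The map $\pi_\rho:\mathbb R^d\to\Delta_\rho$ rounds each coordinate to a nearest multiple of $\rho$, with a fixed rule for ties, so $|\pi_\rho(x)-x|\le\sqrt d\rho/2$. Points $y,y'\in\Delta_\rho$ are *adjacent* if $\|y-y'\|_\infty=\rho$. For a finite set $M\subset\Delta_\rho$, we define

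$$
\begin{aligned}
{}[M]&:=M+[-\rho/2,\rho/2]^d,\\
\partial^0M&:=\{y\in M: y\text{ is adjacent to a point of }\Delta_\rho\setminus M\},\\
\partial^1M&:=\{y\in\Delta_\rho\setminus M: y\text{ is adjacent to a point of }M\}.
\end{aligned}
$$

Following [19], we call $\operatorname{Tr}(M):=(\partial^0M,\partial^1M)$ the *boundary pair* of $M$. Note that $\partial[M]\subset[\partial^0M]$.

## 3 Reachable sets and their approximations

We first specify the systems under consideration, and then compare their solutions with semi-implicit Euler steps.

### 3.1 Reachable sets of stiff differential inclusions

Let $X_0\subset\mathbb R^d$ be nonempty and compact. We study the inclusion

$$
\dot z(t)\in f(z(t))+G(z(t))\ \text{ for a.e. }t\in(0,T),\qquad z(0)\in X_0,\tag{3}
$$

under the following assumptions.

**A1** The function $f:\mathbb R^d\to\mathbb R^d$ is continuous, and $\langle f(x)-f(y),x-y\rangle\le0$ for all $x,y$.

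**A2** The map $G:\mathbb R^d\to\mathcal{KC}(\mathbb R^d)$ is upper semicontinuous, and $G(\mathbb R^d)\subset B_P(0)$ for some $P>0$.

**A3** There is $\ell\ge0$ such that for all $x,y$ and $w\in G(y)$, some $v\in G(x)$ satisfies $\langle w-v,y-x\rangle\le\ell|y-x|^2$.

By A1 and A2, solutions satisfy $|z(t)|\le|z(0)|+(|f(0)|+P)t$. Under these two assumptions alone, the standard theory [1, Chapter 2] therefore shows that absolutely continuous solutions exist up to time $T$ from every initial time and state, and that the following sets are compact.

**Definition 3.1.** The *reachable sets* of (3) are $\mathcal R(t):=\{z(t):z(\cdot)\text{ solves (3)}\}$. A *speed bound* is an integrable function $\nu:[0,T]\to[P,\infty)$ such that every solution of (3) satisfies $|\dot z|\le\nu$ almost everywhere. We fix a speed bound and put $\Lambda:=\int_0^T\nu(t)\,dt$.

A constant speed bound always exists, because $f$ is bounded on bounded sets. Only solutions that start in $X_0$ matter here, so $f$ may be arbitrarily large just outside the reachable sets.

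**Remark 3.2.** A function $f$ with one-sided Lipschitz constant $\mu>0$ is covered as well. Let $\Pi$ be the projection onto a ball that contains all reachable sets in its interior. Replacing $f$ with $f-\mu\operatorname{id}$ and $G$ with $G+\mu\Pi$ preserves the solutions of (3), and A1 to A3 then hold with $\ell+\mu$ and a larger $P$.

### 3.2 The semi-implicit Euler scheme

Given a positive integer $m$, we define a coarse width $r$, a fine width $\rho$ and nodes $t_k$ by

$$
r:=\frac{\Lambda}{m},\qquad\rho:=\frac{\Lambda}{m^2},\qquad\int_0^{t_k}\nu(t)\,dt=k\rho,\quad k=0,\dots,m^2.\tag{4}
$$

Thus $r=m\rho$ and $\rho^2/r=r/m^2=\rho/m$. The stepsizes $h_k:=t_{k+1}-t_k$ and all solutions of (3) satisfy

$$
h_kP\le\rho\qquad\text{and}\qquad\int_{t_k}^{t_{k+1}}|\dot z(t)|\,dt\le\rho.\tag{5}
$$

For $h>0$, the map $\operatorname{id}-hf$ is continuous and strongly monotone, and hence bijective [5, Chapter II]. We denote its inverse by $J_h$. For a unit vector $q$, we let $g(x,q)$ be any fixed maximizer of $\langle q,\cdot\rangle$ over $G(x)$. The algorithm accesses the dynamics only through $f$, $J_h$ and $g$.

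**Definition 3.3.** A pair $(z,z')$ is a *step* with index $k$ and velocity $w$ in either of the following situations.

i) *Discrete step:* We have $z'=J_{h_k}(z+h_kw)$ with $w\in G(B_\rho(z))$.

ii) *Exact step:* We have $z=z(t_k)$ and $z'=z(t_{k+1})$ for a solution $z(\cdot)$ of (3), and $w$ is the mean of $\dot z(t)-f(z(t))$ over $[t_k,t_{k+1}]$.

In both cases, $w$ lies in the closed convex hull of $G(B_\rho(z))$, and $|w|\le P$. The second term on the left of the next estimate will be essential in Section 4.

**Lemma 3.4.** *Let $(z,z')$ be a step with index $k$ and velocity $w$, and let $h:=h_k$. Let $x\in\mathbb R^d$, $|v|\le P$ and $x':=J_h(x+hv)$. Then $e:=z-x$ and $e':=z'-x'$ satisfy*

$$
|e'|^2+\tfrac12|e'-e|^2\le|e|^2+2h\langle w-v,e\rangle+26\rho^2.\tag{6}
$$

*In particular,*

$$
|z'-J_h(z)|\le6\rho.\tag{7}
$$

*Proof.* Let $\delta:=e'-e$ and $I:=\delta-h(w-v)$. We claim that $\langle I,e'\rangle\le\rho(|\delta|+4\rho)$.

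*Case 1:* For a discrete step, we have $I=h(f(z')-f(x'))$, and A1 gives $\langle I,e'\rangle\le0$.

*Case 2:* For an exact step, we have $I=\int_{t_k}^{t_{k+1}}(f(z(t))-f(x'))\,dt$. Splitting $e'=(z(t)-x')+(z'-z(t))$ and using A1 and (5), we find

$$
\langle I,e'\rangle\le\rho\Big(\int_{t_k}^{t_{k+1}}|f(z(t))|\,dt+h|f(x')|\Big).
$$

The integral is at most $2\rho$, because $|f(z(t))|\le|\dot z(t)|+P$. Moreover, $hf(x')=(z'-z)-\delta-hv$, so $h|f(x')|\le|\delta|+2\rho$. This proves the claim.

Since $h|w-v|\le2\rho$, it follows that

$$
|e'|^2-|e|^2+|\delta|^2=2\langle\delta,e'\rangle\le2h\langle w-v,e\rangle+6\rho|\delta|+8\rho^2.
$$

Now $6\rho|\delta|\le\frac12|\delta|^2+18\rho^2$ yields (6). Taking $x=z$ and $v=0$ gives (7). ∎

Discrete steps cannot move away from the reachable sets quickly.

**Lemma 3.5.** *Every discrete step $(x,x')$ with index $k$ satisfies*

$$
\operatorname{dist}(x',\mathcal R(t_{k+1}))^2\le e^{4\ell h_k}\big(\operatorname{dist}(x,\mathcal R(t_k))^2+34\rho^2\big).
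$$

*Proof.* Write $h:=h_k$ and $x'=J_h(x+hv)$, where $v\in G(y)$ and $|y-x|\le\rho$. By A2 and A3, the map

$$
H(\xi):=\{w\in G(\xi):\langle w-v,\xi-y\rangle\le\ell|\xi-y|^2\}
$$

is bounded and has a closed graph and nonempty convex values. Hence it satisfies A2.

Let $z$ be a point of $\mathcal R(t_k)$ nearest to $x$, and let $e:=z-x$. Follow a solution of (3) to $z$, and continue it on $[t_k,T]$ with a solution of $\dot z\in f(z)+H(z)$. This produces a solution of (3), and thus an exact step $(z,z')$ with some velocity $w$. On $[t_k,t_{k+1}]$ we have $|z(t)-y-e|\le2\rho$, so averaging the inequality that defines $H$ gives

$$
2h\langle w-v,e\rangle\le2h\ell(|e|+2\rho)^2+8hP\rho\le4\ell h(|e|^2+4\rho^2)+8\rho^2.
$$

By (6), we obtain $|z'-x'|^2\le(1+4\ell h)(|e|^2+34\rho^2)$. ∎

## 4 A marker scheme

In this section, we construct finite collections of points that follow all steps simultaneously, with an additive loss of order $\rho/m$ per step. We use the constant

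$$
K:=124\,d^{3/2}.
$$

### 4.1 Markers and thinning

**Definition 4.1.** A *marker* is a pair $(x,c)\in\mathbb R^d\times\Delta_\rho$ with $\|c-\pi_r(x)\|_\infty=r$. We call $x$ its *position*, $\pi_r(x)$ its *cell*, $c$ its *anchor* and $(c-x)/|c-x|$ its *direction*. For a finite nonempty set $\mathcal M$ of markers, we define

$$
U_{\mathcal M}(z):=\min_{(x,c)\in\mathcal M}\big(|x-c|+|c-z|\big).
$$

To *thin* $\mathcal M$ means to keep, among all markers with the same cell and the same anchor, only one for which $|x-c|$ is smallest.

The function $U_{\mathcal M}$ is 1-Lipschitz, is not changed by thinning, and is at least the distance to the nearest position. After thinning, each cell has at most $2d(2m+1)^{d-1}$ markers.

Since $\|x-\pi_r(x)\|_\infty\le r/2$, we have

$$
r/2\le|\xi-x|\le2\sqrt d\,r\qquad\text{whenever }\|\xi-\pi_r(x)\|_\infty=r.\tag{8}
$$

Given $x$ and a unit vector $q$, take the number $s>0$ with $\|x+sq-\pi_r(x)\|_\infty=r$, and put $c(x,q):=\pi_\rho(x+sq)$. As $r$ is a multiple of $\rho$, the pair $(x,c(x,q))$ is a marker. By (2) and (8), its direction $p$ satisfies

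$$
|p-q|\le2\sqrt d/m.\tag{9}
$$

The detour through the anchor measures how well a marker points at $z$.

**Lemma 4.2.** *Let $(x,c)$ be a marker with direction $p$, and let $z-x=Du$ with $D\ge0$ and $|u|=1$. Then*

$$
D+\tfrac r4|p-u|^2\le|x-c|+|c-z|\le D+4\sqrt d\,r.\tag{10}
$$

*If $D\ge4\sqrt d\,r$, then also*

$$
|x-c|+|c-z|\le D+2\sqrt d\,r\,|p-u|^2.\tag{11}
$$

*Proof.* Let $\sigma:=|c-x|$ and $\theta:=|p-u|$. The component of $z-c$ along $u$ is

$$
A:=D-\sigma\langle p,u\rangle=D-\sigma+\tfrac12\sigma\theta^2,
$$

and the orthogonal component has length at most $\sigma\theta$. Statement (10) follows from $|z-c|\ge A$, the triangle inequality and (8). If $D\ge4\sqrt d\,r$, then $A\ge D-\sigma\ge\sigma$, and hence

$$
|z-c|\le A+\frac{\sigma^2\theta^2}{2A}\le D-\sigma+\sigma\theta^2.
$$

Together with (8), this gives (11). ∎

### 4.2 Propagating markers

We perturb directions by the elements of the set

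$$
W:=\bigcup_{i=0}^{\lceil\log_2m\rceil}\frac{2^i}{m}\big(B_3(0)\cap\Delta_{1/(6d)}\big),
$$

which contains $0$ and has at most $(36d+1)^d(2+\log_2m)$ elements.

**Definition 4.3.** Let $(x,c)$ be a marker with direction $p$. Its *children* at index $k$ are the markers $(x',c(x',q))$ with

$$
q=\frac{p+\omega}{|p+\omega|},\qquad x'=J_{h_k}\big(x+h_kg(x,q)\big),\qquad\omega\in W\setminus\{-p\}.
$$

The set $\Psi_k(\mathcal M)$ is obtained by thinning the set of all children of the markers in $\mathcal M$.

Positions are never rounded, so $(x,x')$ is a discrete step for every child. We now prove the central estimate of this paper.

**Proposition 4.4.** *For every finite nonempty set $\mathcal M$ of markers and every discrete or exact step $(z,z')$ with index $k$, we have*

$$
U_{\Psi_k(\mathcal M)}(z')\le e^{2\ell h_k}\Big(\max\{U_{\mathcal M}(z),Kr\}+\frac{K\rho}{m}\Big).
$$

*Proof.* Put $h:=h_k$ and $a:=e^{2\ell h}\ge1$. Let $(x,c)$ be a marker that attains $U_{\mathcal M}(z)$, and let $p$ be its direction. Write $e:=z-x=Du$ with $D\ge0$ and $|u|=1$.

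We first select a child. The number $\mu:=\max\{|u-p|,1/m\}\le2$ lies in $[2^i/m,2^{i+1}/m]$ for some $i\in\{0,\dots,\lceil\log_2m\rceil\}$. Rounding $2^{-i}m(u-p)$ to $\Delta_{1/(6d)}$ yields an $\omega\in W$ with $|p+\omega-u|\le\mu/(12\sqrt d)<1$. Hence $\omega\ne-p$. By (2), the corresponding vector $q$ satisfies

$$
\eta^2\le\frac{|p-u|^2+m^{-2}}{36d},\qquad\text{where }\eta:=|q-u|.\tag{12}
$$

Let $v:=g(x,q)$, and let $(x',c')$ be the resulting child, with direction $p'$. Write $e':=z'-x'=D'u'$ with $D'\ge0$ and $|u'|=1$. Since thinning preserves $U$, it suffices to estimate $U':=|x'-c'|+|c'-z'|$.

Let $y\in B_\rho(z)$ and $w\in G(y)$, and choose $v^*\in G(x)$ according to A3. As $\langle v^*-v,q\rangle\le0$, we have

$$
\begin{aligned}
\langle w-v,e\rangle&=\langle w-v^*,y-x\rangle+\langle w-v^*,z-y\rangle+D\langle v^*-v,u\rangle\\
&\le\ell(D+\rho)^2+2P\rho+2PD\eta.
\end{aligned}
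$$

This bound extends to the closed convex hull of $G(B_\rho(z))$, and thus to the velocity of the step. Inserting it into (6), and using (5) and $1+4\ell h\le a^2$, we obtain

$$
D'^2+\tfrac12|e'-e|^2\le a^2\big(D^2+30\rho^2+4\rho D\eta\big).\tag{13}
$$

*Case 1:* If $D'<120\sqrt d\,r$, then (10) gives $U'\le124\sqrt d\,r\le Kr$.

*Case 2:* If $D<r$, then (13) with $\rho\le r$ and $\eta\le2$ gives $D'\le7ar$. By (10), we have $U'\le aKr$.

*Case 3:* Let $D\ge r$ and $D'\ge120\sqrt d\,r$, and put $\gamma:=|u'-u|\le2$. By (2), we have $|e'-e|\ge D'\gamma/2$. Hence the left-hand side of (13) is at least

$$
D'^2(1+\gamma^2/8)\ge D'^2(1+\gamma^2/20)^2\ge(D'+6\sqrt d\,r\gamma^2)^2.
$$

Taking square roots and using $2\rho\eta\le r\eta^2+\rho^2/r$ yields

$$
D'+6\sqrt d\,r\gamma^2\le a\Big(D+\frac{15\rho^2}{D}+2\rho\eta\Big)\le a\Big(D+r\eta^2+\frac{16\rho}{m}\Big).
$$

By (9), we have $|p'-u'|\le2\sqrt d/m+\eta+\gamma$, so (11) implies

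$$
U'\le D'+6\sqrt d\,r\Big(\frac{4d}{m^2}+\eta^2+\gamma^2\Big)\le a\Big(D+7\sqrt d\,r\eta^2+\frac{40d^{3/2}\rho}{m}\Big).
$$

Finally, (12) and the lower bound in (10) give

$$
U'\le a\Big(D+\frac r4|p-u|^2+\frac{41d^{3/2}\rho}{m}\Big)\le a\Big(U_{\mathcal M}(z)+\frac{K\rho}{m}\Big).\qquad∎
$$

## 5 Boundary tracking with markers

We divide the $m^2$ timesteps into $m$ blocks with endpoints $T_j:=t_{jm}$. Within a block, markers follow the boundary of the current set. At the end of the block, we blow up their positions and discard the parts of the resulting boundary that face the interior.

### 5.1 Boundary pairs and backward steps

The blowup radii are $\alpha_j:=Ke^{2\ell T_j}(r+2j\rho)$ for $j=0,\dots,m$. They satisfy

$$
Kr\le\alpha_j\le3Ke^{2\ell T}r\qquad\text{and}\qquad\alpha_{j+1}\ge e^{2\ell(T_{j+1}-T_j)}(\alpha_j+2K\rho).\tag{14}
$$

Membership in a set can be decided by a single search in its lexicographically ordered boundary pair.

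**Lemma 5.1.** *Let $M\subset\Delta_\rho$ be finite and $y\in\Delta_\rho$. Then $y\in M$ if and only if the sequence $y+(0,\dots,0,n\rho)$, $n=0,1,\dots$, meets $\partial^0M\cup\partial^1M$ and first does so in a point of $\partial^0M$.*

*Proof.* If $y\in M$, then the last term before the sequence first leaves $M$ lies in $\partial^0M$, and no earlier term lies in $\partial^1M$. If $y\notin M$, then the sequence either misses $M$, or passes through $\partial^1M$ immediately before it first enters $M$. ∎

Implicit steps can be reversed explicitly. We define

$$
\Gamma_k(y):=\tilde y-h_kG(\tilde y),\qquad\text{where }\tilde y:=y-h_kf(y).
$$

For every $z\in\Gamma_k(y)$, the pair $(z,y)$ is a discrete step with index $k$, because $y=J_{h_k}(\tilde y)$ and $|\tilde y-z|\le\rho$. We fix a unit vector $q_0$ and put

$$
\gamma_k(y):=\tilde y-h_kg(\tilde y,q_0)\in\Gamma_k(y),\qquad b_j:=\gamma_{jm}\circ\dots\circ\gamma_{jm+m-1}.
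$$

Thus $b_j$ carries a point from time $T_{j+1}$ back to time $T_j$. The two parts of the method are displayed together below.

---

**Algorithm 1: One block of boundary tracking.**

*Input:* an index $j<m$, the pair $\operatorname{Tr}(M_j)$, and a foot point $x_y\in\mathbb R^d$ for every $y\in\partial^0M_j$.

1. For each $y\in\partial^0M_j$, choose a unit vector $q_y$ with $y-x_y=|y-x_y|q_y$. Obtain $\mathcal M_0$ by thinning the set of markers $(x_y,c(x_y,q_y))$.
2. For $i=0,\dots,m-1$, set $\mathcal M_{i+1}\leftarrow\Psi_{jm+i}(\mathcal M_i)$.
3. Set $N\leftarrow\{y\in\Delta_\rho:|y-\pi_\rho(x)|\le\alpha_{j+1}\text{ for some }(x,c)\in\mathcal M_m\}$. For each $y\in N$, record one such $x$ as $x_y'$.
4. Set $D_1\leftarrow\{y\in\partial^1N:\pi_\rho(b_j(y))\notin M_j\}$, using Lemma 5.1.
5. Set $D_0\leftarrow\{y\in N:y\text{ is adjacent to a point of }D_1\}$.

*Output:* the pair $(D_0,D_1)$ and the foot points $x_y'$ for $y\in D_0$.

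---

**Algorithm 2: Semi-implicit boundary tracking.**

*Input:* a tolerance $\varepsilon\in(0,\Lambda]$.

1. Set $m\leftarrow\lceil6Ke^{2\ell T}\Lambda/\varepsilon\rceil$, and use the discretization (4).
2. Read $\operatorname{Tr}(M_0)$, where $M_0:=\{y\in\Delta_\rho:[\{y\}]\cap X_0\ne\emptyset\}$. Set $x_y\leftarrow y$ for $y\in\partial^0M_0$.
3. Apply Algorithm 1 for $j=0,\dots,m-1$, using each output as the next input.

*Output:* the initial pair and the $m$ pairs computed in line 3.

---

As in [19], we regard the boundary pair of the digitized initial set as given. We will show that Algorithm 1 returns the boundary pair of

$$
M_{j+1}:=N\cup\{y\in\Delta_\rho:\pi_\rho(b_j(y))\in M_j\},\tag{15}
$$

and that it preserves the following properties.

**P1** We have $\mathcal R(T_j)\subset[M_j]\subset B_{2\alpha_j}(\mathcal R(T_j))$.

**P2** We have $|y-x_y|\le\alpha_j+\sqrt d\rho/2$ for all $y\in\partial^0M_j$.

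**P3** We have $\operatorname{dist}(x_y,\mathcal R(T_j))^2\le e^{4\ell T_j}(d+34jm)\rho^2$ for all $y\in\partial^0M_j$.

They hold for $j=0$ by the definition of $M_0$. Note that P1 forces $M_j$ to be finite and nonempty.

### 5.2 Verifying properties P1 to P3

In this subsection, we fix $j<m$ and assume that P1 to P3 hold for this $j$. We abbreviate $\Omega:=[M_j]$ and $U_i:=U_{\mathcal M_i}$, and for $i=0,\dots,m$ we introduce the levels

$$
\begin{aligned}
\beta_i&:=e^{2\ell(t_{jm+i}-T_j)}\big(\alpha_j+\tfrac12K\rho+\tfrac imK\rho\big),\\
\beta_i^+&:=e^{2\ell(t_{jm+i}-T_j)}\big(\alpha_j+\tfrac12K\rho+\tfrac imK\rho+6\sqrt d\rho\big).
\end{aligned}
$$

All of them are at least $Kr$. By Proposition 4.4, every step $(z,z')$ with index $jm+i$ therefore satisfies

$$
U_{i+1}(z')>\beta_{i+1}\ \Rightarrow\ U_i(z)>\beta_i,\qquad U_{i+1}(z')>\beta_{i+1}^+\ \Rightarrow\ U_i(z)>\beta_i^+.\tag{16}
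$$

The backward images of a set $Q$ are defined by $\mathcal B_0(Q):=Q$ and $\mathcal B_{i+1}(Q):=\mathcal B_i(\Gamma_{jm+i}(Q))$. In particular, $b_j(y)\in\mathcal B_m(\{y\})$.

A connected set that is far from the markers originates from only one side of $\partial\Omega$.

**Lemma 5.2.** *Let $0\le i\le m$, and let $Q$ be a connected set on which $U_i>\beta_i$. Then $\mathcal B_i(Q)$ is contained in $\operatorname{int}\Omega$ or in $\mathbb R^d\setminus\Omega$.*

*Proof.* Each $\Gamma_k$ is upper semicontinuous with nonempty convex values, so it maps connected sets to connected sets. Indeed, if disjoint open sets $O_1,O_2$ separated the image, then the open sets $\{y:\Gamma_k(y)\subset O_1\}$ and $\{y:\Gamma_k(y)\subset O_2\}$ would separate the original set. Hence $\mathcal B_i(Q)$ is connected, and by (16), we have $U_0>\beta_0$ on it.

It remains to show that $U_0\le\beta_0$ on $\partial\Omega$. Let $y\in\partial^0M_j$. We apply (10) to the marker $(x_y,c(x_y,q_y))$ if $|y-x_y|<4\sqrt d\,r$, and (9) and (11) otherwise. This gives

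$$
U_0(y)\le\max\{8\sqrt d\,r,\ |y-x_y|+8d^{3/2}\rho\}.
$$

Every $z\in\partial\Omega$ is within $\sqrt d\rho/2$ of such a point $y$. By P2 and (14), we conclude that $U_0(z)\le\alpha_j+9d^{3/2}\rho\le\beta_0$. ∎

Outside $N$, a single backward trajectory thus determines the side.

**Lemma 5.3.** *Let $y\in\Delta_\rho\setminus N$. Then $U_m>\beta_m^+$ on $B_{\sqrt d\rho/2}(y)$, and $y\in M_{j+1}$ if and only if $b_j(y)\in\Omega$.*

*Proof.* By the definition of $N$, every point of the ball has distance greater than $\alpha_{j+1}-\sqrt d\rho$ from all positions in $\mathcal M_m$. This number is at least $\beta_m^+$ by (14) and $7\sqrt d\le K/2$.

By Lemma 5.2, the point $b_j(y)$ lies outside $\Omega$ or in $\operatorname{int}\Omega$. In the first case, $\pi_\rho(b_j(y))\notin M_j$. In the second case, $\Omega$ meets the interior of the cube $[\{\pi_\rho(b_j(y))\}]$, so $\pi_\rho(b_j(y))\in M_j$. ∎

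Next we show that no exact solution is lost.

**Lemma 5.4.** *We have $\mathcal R(T_{j+1})\subset[M_{j+1}]$.*

*Proof.* Let $z(\cdot)$ solve (3), and put $z_i:=z(t_{jm+i})$ and $y:=\pi_\rho(z_m)$. We must show that $y\in M_{j+1}$, and may assume that $y\notin N$. By Lemma 5.3 and (16), we have

$$
U_i(z_i)>\beta_i^+\ge\beta_i+6\sqrt d\rho,\qquad i=0,\dots,m.
$$

Since $U_i$ is 1-Lipschitz, Lemma 5.2 applies to each of the balls $Q_i:=B_{6\sqrt d\rho}(z_i)$.

We prove by induction that $\mathcal B_i(Q_i)\subset\Omega$. This holds for $i=0$, because $z_0\in\Omega$ by P1. Suppose that it holds for some $i<m$, and put $k:=jm+i$ and $\xi:=J_{h_k}(z_i)$. By (7), we have $\xi\in Q_{i+1}$, and by (5), we have

$$
\Gamma_k(\xi)=z_i-h_kG(z_i)\subset Q_i.
$$

Hence $\mathcal B_{i+1}(Q_{i+1})$ contains the nonempty set $\mathcal B_i(\Gamma_k(\xi))\subset\Omega$. By Lemma 5.2, it is contained in $\Omega$.

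As $y\in Q_m$, it follows that $b_j(y)\in\Omega$, and Lemma 5.3 gives $y\in M_{j+1}$. ∎

We can now complete the induction step.

**Proposition 5.5.** *Algorithm 1 returns $(D_0,D_1)=\operatorname{Tr}(M_{j+1})$, and properties P1 to P3 hold for $j+1$ with the foot points $x_y'$.*

*Proof.* Every position $x$ in $\mathcal M_m$ is reached from an old foot point by $m$ discrete steps. By P3 and Lemma 3.5,

$$
\operatorname{dist}(x,\mathcal R(T_{j+1}))^2\le e^{4\ell T_{j+1}}\big(d+34(j+1)m\big)\rho^2\le\big(6\sqrt d\,e^{2\ell T_{j+1}}r\big)^2.\tag{17}
$$

Every point of $[N]$ is within $\alpha_{j+1}+\sqrt d\rho$ of such a position, and hence within $2\alpha_{j+1}$ of $\mathcal R(T_{j+1})$.

If $y\in M_{j+1}\setminus N$, then by Lemma 5.3, it is reached from $b_j(y)\in\Omega$ by $m$ discrete steps. Since $34m\rho^2=34r\rho\le4\alpha_j\rho$, property P1 and Lemma 3.5 give

$$
\operatorname{dist}(y,\mathcal R(T_{j+1}))\le e^{2\ell(T_{j+1}-T_j)}\big(4\alpha_j^2+34m\rho^2\big)^{1/2}\le e^{2\ell(T_{j+1}-T_j)}(2\alpha_j+\rho).
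$$

By (14), the cube $[\{y\}]$ also lies within $2\alpha_{j+1}$ of $\mathcal R(T_{j+1})$. Together with Lemma 5.4, this proves P1.

Now let $y\in M_{j+1}$ and $y'\in\Delta_\rho\setminus M_{j+1}$ be adjacent. Then $y'\notin N$. Suppose that $y\notin N$ as well. By Lemma 5.3, we have $U_m>\beta_m$ on the segment from $y$ to $y'$, while $b_j(y)\in\Omega$ and $b_j(y')\notin\Omega$. This contradicts Lemma 5.2. Hence $y\in N$, and therefore $y'\in D_1$ and $y\in D_0$. This shows that $\partial^0M_{j+1}\subset D_0$ and $\partial^1M_{j+1}\subset D_1$. The reverse inclusions follow directly from (15).

Finally, P2 holds by line 3 of Algorithm 1, and P3 holds by (17). ∎

## 6 Efficiency of boundary tracking

We now bound the cost of Algorithm 2 in terms of the exact reachable sets. Throughout this section, $C$ denotes constants that depend only on $d$ and $\ell T$.

### 6.1 Bounding the computational cost

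We work in exact real arithmetic and count each of the following as one *operation*:

i) an arithmetic operation, comparison, rounding, or evaluation of an elementary function;

ii) an evaluation of $f$, $g$, $J_h$ or a node $t_k$;

iii) an insertion or a search in an ordered table.

Implementing the tables as balanced trees multiplies the count by at most a logarithm of their size.

We fix $j<m$, keep the notation of Algorithm 1, and put $n_j:=\mathcal N_r(\partial\mathcal R(T_j))$. The first lemma shows that markers occur only near the exact boundary.

**Lemma 6.1.** *The set $\partial^0M_j\cup\partial^1M_j$ has at most $Cm^dn_j$ elements, and each of the sets $\mathcal M_0,\dots,\mathcal M_m$ occupies at most $Cn_j$ cells.*

*Proof.* Let $y\in\partial^0M_j$ and $y'\in\partial^1M_j$ be adjacent. By P1, the point $y'$ lies outside $\mathcal R(T_j)$, but within $2\alpha_j+\sqrt d\rho$ of it. A nearest point $\zeta\in\mathcal R(T_j)$ belongs to $\partial\mathcal R(T_j)$, and P2 gives $|x_y-\zeta|\le3\alpha_j+3\sqrt d\rho$.

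Take a solution of (3) with $z(T_j)=\zeta$. Since $J_h$ is nonexpansive by A1, statements (5) and (7) show that the positions $x$ of a marker and $x'$ of its child at index $k$ satisfy

$$
|x'-z(t_{k+1})|\le|x-z(t_k)|+7\rho.
$$

During the block, the solution moves by at most $m\rho=r$. Hence $y$, $y'$ and all positions descending from $x_y$ lie within

$$
3\alpha_j+3\sqrt d\rho+8r\le4\alpha_j\le Cr
$$

of $\partial\mathcal R(T_j)$. This neighborhood is covered by $n_j$ balls of radius $Cr$, which proves both claims. ∎

Each backward trajectory takes $m$ steps, so we need a sharper count for $\partial^1N$.

**Lemma 6.2.** *We have $\#\partial^1N\le Cm^{d-1}n_j$.*

*Proof.* Put $\alpha:=\alpha_{j+1}$. For a cell $o$ occupied by $\mathcal M_m$, let $Y_o$ be the set of the rounded positions $\pi_\rho(x)$ of its markers. Then $\|\xi-o\|_\infty\le r$ for all $\xi\in Y_o$. Every point of $\partial^1N$ belongs to one of the shells

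$$
S_o:=\{y\in\Delta_\rho:\alpha<\operatorname{dist}(y,Y_o)\le\alpha+\sqrt d\rho\}\subset B_{2\alpha}(o).
$$

Assign to each $y\in S_o$ a signed coordinate unit vector $u$ with $\langle y-o,u\rangle=\|y-o\|_\infty$. For all $\xi\in Y_o$, we have

$$
\langle y-\xi,u\rangle\ge\frac{\alpha}{\sqrt d}-2r\ge\frac{\alpha}{2\sqrt d}.
$$

For $s\ge3d\rho$, it follows that

$$
\operatorname{dist}(y+su,Y_o)^2>\alpha^2+\frac{s\alpha}{\sqrt d}\ge(\alpha+\sqrt d\rho)^2.
$$

Thus each grid line parallel to $u$ contains at most $3d$ points of $S_o$ to which $u$ is assigned. Consequently,

$$
\#S_o\le6d^2(4\alpha/\rho+1)^{d-1}\le Cm^{d-1},
$$

and Lemma 6.1 completes the proof. ∎

We also use the exact Euclidean feature transform [14]. Given a box of grid points in fixed dimension and a nonempty subset, it finds a nearest element of the subset for every point of the box. Its cost is linear in the number of points in the box.

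**Proposition 6.3.** *Algorithm 1 can be carried out in at most $Cm^d\log(2m)\,n_j$ operations.*

*Proof.* By Lemma 6.1, storing the input and executing line 1 take at most $Cm^dn_j$ operations.

Each thinned set $\mathcal M_i$ has at most $Cm^{d-1}n_j$ markers, and each marker has at most $C\log(2m)$ children. Computing a child and comparing it with the marker stored for its cell and anchor takes at most $C$ operations. Hence the $m$ iterations in line 2 take at most $Cm^d\log(2m)\,n_j$ operations.

For line 3, we apply the feature transform to each set $Y_o$ in the box $\{y\in\Delta_\rho:\|y-o\|_\infty\le2\alpha_{j+1}\}$. There are at most $Cn_j$ boxes with at most $Cm^d$ points each. We thus obtain $N$, the new foot points and $\partial^1N$ in at most $Cm^dn_j$ operations.

By Lemma 5.1, lines 4 and 5 take at most $Cm$ operations for each point of $\partial^1N$. By Lemma 6.2, their total cost is at most $Cm^dn_j$. ∎

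### 6.2 The main result

Collecting the above statements, we arrive at the following theorem.

**Theorem 6.4.** *Assume A1 to A3, let $X_0$ be nonempty and compact, let $\Lambda$ be as in Definition 3.1, and let $0<\varepsilon\le\Lambda$. Then Algorithm 2 returns the boundary pairs of finite sets $M_0,\dots,M_m\subset\Delta_\rho$ for times $0=T_0<\dots<T_m=T$, where $m=\lceil744\,d^{3/2}e^{2\ell T}\Lambda/\varepsilon\rceil$, and the following statements hold.*

*a) For $j=0,\dots,m$, we have*

$$
\mathcal R(T_j)\subset[M_j]\subset B_\varepsilon(\mathcal R(T_j))\qquad\text{and}\qquad\partial[M_j]\subset B_\varepsilon(\partial\mathcal R(T_j)).
$$

*For $t\in[T_j,T_{j+1}]$, the Hausdorff distance between $\mathcal R(t)$ and $\mathcal R(T_j)$ is at most $\varepsilon$.*

*b) Given the boundary pair of $M_0$, the number of operations in the sense of Section 6.1 is at most*

$$
C\Big(\frac{\Lambda}{\varepsilon}\Big)^{d}\log\Big(\frac{2\Lambda}{\varepsilon}\Big)\sum_{j=0}^{m-1}\mathcal N_\varepsilon(\partial\mathcal R(T_j)),
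$$

*where $C$ depends only on $d$ and $\ell T$.*

*c) If $\mathcal N_\varepsilon(\partial\mathcal R(t))\le V(\Lambda/\varepsilon)^s$ for all $t\in[0,T]$, then this number is at most*

$$
CV(\Lambda/\varepsilon)^{d+1+s}\log(2\Lambda/\varepsilon).
$$

*This covering hypothesis always holds with $s=d$ and $V=C(1+\operatorname{diam}(X_0)/\Lambda)^d$.*

*Proof.* By Proposition 5.5 and induction, the algorithm returns the boundary pairs of sets that satisfy P1. By (14) and the choice of $m$, we have $2\alpha_j\le\varepsilon$, which proves the enclosures. A point of $\partial[M_j]$ is within $\varepsilon$ of $\mathcal R(T_j)$ and not in its interior, so it is within $\varepsilon$ of $\partial\mathcal R(T_j)$. The last claim in a) holds because solutions move by at most $r\le\varepsilon$ during a block.

Since $\varepsilon\le\Lambda$, we have $m\le C\Lambda/\varepsilon$ and $r\ge\varepsilon/C$. Hence $n_j\le C\mathcal N_\varepsilon(\partial\mathcal R(T_j))$, and summing the bound from Proposition 6.3 over $j$ proves b).

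Statement c) follows from b) and $\operatorname{diam}\mathcal R(t)\le\operatorname{diam}X_0+2\Lambda$. ∎

## 7 Examples

By Theorem 6.4 c), the cost is bounded in terms of $d$, $\ell T$, $\operatorname{diam}X_0$, $\Lambda$ and $\varepsilon$ alone. We now estimate $\Lambda$ for three classes of stiff systems, beginning with the setting of [19].

**Example 7.1.** Let $F:\mathbb R^d\to\mathcal{KC}(\mathbb R^d)$ be $L$-Lipschitz and bounded by $P_\infty$ in the maximum norm. Then A1 to A3 hold with $f=0$, $G=F$, $P=\sqrt dP_\infty$ and $\ell=\sqrt dL$, and we can take $\Lambda=PT$.

The best constant $\ell$ may be much smaller. For $T=1$, $X_0=\{0\}$ and $L\ge1$, consider

$$
F(x)=-(\tanh(Lx_1),0,\dots,0)+[-\tfrac12,\tfrac12]^d.
$$

Here we can take $\ell=0$ and $\Lambda=2\sqrt d$, and the reachable sets are boxes in $[-\frac12,\frac12]^d$. For $\varepsilon\le1$, Algorithm 2 therefore needs at most $C\varepsilon^{-2d}\log(2/\varepsilon)$ operations, where $C$ depends only on $d$. The same bound holds for dry friction, where $\tanh(Lx_1)$ is replaced with the set-valued sign of $x_1$.

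The algorithm from [19], run with the constants $L$ and $P_\infty=3/2$, returns nodes $0=\tau_0<\dots<\tau_n=1$ with $\tau_k-\tau_{k-1}\le1/(4L)$. Its stopping criterion [19, Section 6] implies

$$
\varepsilon\ge\sum_{k=1}^ne^{L(1-\tau_k)}L(\tau_k-\tau_{k-1})^2.
$$

The steps with $\tau_k\le1/L$ have total length at least $3/(4L)$. The Cauchy–Schwarz inequality gives $\varepsilon\ge9e^{L-1}/(16Ln)$, and hence $n\ge e^L/(5L\varepsilon)$.

In the remaining examples, $G$ is any map that satisfies A2 and A3, and $X_0\subset B_R(0)$. The initial states need not be close to equilibrium, and the nonuniform nodes (4) resolve the initial layer.

**Example 7.2.** Let $f(x)=-Ax$, where $A$ is symmetric with eigenvalues $\lambda_1,\dots,\lambda_d\ge0$. In an orthonormal eigenbasis, variation of constants gives $|\lambda_iz_i(t)|\le R\lambda_ie^{-\lambda_it}+P$. Hence

$$
\nu(t):=(1+\sqrt d)P+R\sum_{i=1}^d\lambda_ie^{-\lambda_it}
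$$

is a speed bound, and $\Lambda\le(1+\sqrt d)PT+dR$. The cost of Algorithm 2 is thus bounded independently of $A$.

**Example 7.3.** Let $f=-\nabla\varphi$, where $\varphi$ is convex, $\nabla\varphi$ is $L$-Lipschitz and $\nabla\varphi(0)=0$. With $n:=\lceil\log_2(2+LT)\rceil$, we claim that

$$
\nu(t):=(2n+2)P+2R\min\{L,1/t\}
$$

is a speed bound.

Let $z(\cdot)$ solve (3). For $t\le1/L$, we have $|\nabla\varphi(z(t))|\le L(R+Pt)\le LR+P$, which is sufficient. For $t>1/L$, we use the flow $S_\tau$ of $-\nabla\varphi$. Brezis' estimate [5, Théorème 3.2] states that

$$
|\nabla\varphi(S_\tau x)|\le|\nabla\varphi(y)|+|x-y|/\tau\qquad\forall\,x,y\in\mathbb R^d,\ \tau>0,
$$

and A1 gives $|z(s+\tau)-S_\tau z(s)|\le P\tau$. Put $\tau_i:=(1-2^{-i})t$ for $i=0,\dots,n$ and $\tau_{n+1}:=t$. Define $y_0:=0$ and $y_{i+1}:=S_{\tau_{i+1}-\tau_i}z(\tau_i)$. The two estimates yield

$$
|\nabla\varphi(y_1)|\le2R/t,\qquad|\nabla\varphi(y_{i+1})|\le|\nabla\varphi(y_i)|+2P,\quad i=1,\dots,n.
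$$

Since $L|z(t)-y_{n+1}|\le LP2^{-n}t\le P$, we obtain $|\nabla\varphi(z(t))|\le2R/t+(2n+1)P$, which proves the claim.

It follows that $\Lambda\le(2n+2)PT+2R(1+\log(1+LT))$. For these nonlinear systems, the cost of Algorithm 2 grows at most like a power of $\log(2+LT)$ as $L$ increases.

## 8 Conclusion

Boundary tracking needs neither a Lipschitz right-hand side nor a connected initial set. Under assumptions A1 to A3, Algorithm 2 produces guaranteed enclosures, and its operation count is controlled by the one-sided Lipschitz constant, the integrated speed bound and the size of the exact boundaries. In Example 7.1, this removes an exponential dependence on the Lipschitz constant entirely.

Our bound concerns Algorithm 2 and does not describe the performance of the greedy refinement in [19]. We do not claim that its exponent is optimal. For Lipschitz systems with low-dimensional reachable sets or velocity sets, the cost estimator from [19] can have a smaller exponent.

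The analysis also assumes exact implicit solves at unit cost, the constants are large, and we have not implemented the method. Sharper constants and a treatment of inexact solves are the natural next steps towards practical use.
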